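\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\conv}{conv}

\title{How Much Soft Quantization Does Training Need?\\
Sharp Oracle Bounds for Smooth Strongly Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
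\maketitle

\begin{abstract}
Straight-through training evaluates gradients only at quantized weights (\emph{hard} queries), while annealed methods such as PARQ also evaluate them between the quantization levels (\emph{soft} queries).
We determine, including the leading constant, how many soft queries a randomized first-order method needs in the worst case to minimize a smooth, strongly convex loss in $d$ variables whose minimizer is quantized.
For every fixed finite scalar grid there are two sharp transitions in the condition number~$\kappa$.
For $\kappa<3+2\sqrt2$, $O(\log d)$ hard queries suffice.
For $\kappa>3+2\sqrt2$, every method without soft queries needs $e^{\Omega(d)}$ steps.
For $\kappa$ above a second threshold near $8.51$, even $\exp(d^{o(1)})$ free hard queries do not reduce the number of soft queries to leading order.
One formula covers all three regimes and all block formats.
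It shows, for example, that the best $m$-level forward pass for learning binary weights uses Chebyshev nodes and has threshold $\cot^2(\pi/4m)$.
In contrast, for every $\kappa$, PARQ with a fixed grid, exact gradients and step sizes proportional to its inverse slope finds the minimizer in polynomially many steps.
\end{abstract}

\section{Introduction}

Methods for quantization-aware training (QAT) differ in where they evaluate the loss.
The straight-through estimator (STE) and BinaryConnect \citep{bengio2013,courbariaux2015} run every forward pass with quantized weights.
Other methods begin with a soft quantizer and harden it during training \citep{yin2018,bai2019,dockhorn2021}.
\citet{jin2025} derive such a method, PARQ, from convex piecewise-affine regularization (PAR), and obtain STE as its limiting form.
In their experiments, the gradual passage to this limit is often more stable than using the limit from the start, and often gives a better model.

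This raises a basic question.
Does the soft phase compensate for a weakness of one update rule, or does it supply information that quantized forward passes cannot?
In the first case, a better optimizer could make it unnecessary and all of training could use low-precision weights.
In the second case, we would like to know how many soft steps must be paid for.

In this paper we answer both parts of the question for smooth, strongly convex losses in the first-order oracle model.
Above a small and explicit condition number, soft steps are necessary to avoid exponential running time.
We find their optimal number up to a factor $1+o(1)$.

\subsection{Hard and soft queries}

Let $\cQ$ be a finite set of quantization levels and $Q$ the coordinate-wise projection onto it.
With exact gradients, BinaryConnect is the iteration
\[
w^t=Q(u^t),\qquad u^{t+1}=u^t-\eta_t\nabla f(w^t).
\]
One may add momentum or weight decay, use Adam, round at random, or insert a surrogate derivative for~$Q$.
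All of these variants learn about $f$ only through its values and gradients on $\cQ^d$.
We call an evaluation at such a point a \emph{hard query}, and any other evaluation a \emph{soft query}.
We place no restriction on memory or on computation between queries.

We study losses that are $\mu$-strongly convex, have an $L$-Lipschitz gradient, and attain their unconstrained minimum at a point $w^\star\in\cQ^d$.
Here quantization loses nothing, there are no spurious local minima in $\R^d$, and gradient descent followed by rounding finds $w^\star$.
Any difficulty is therefore caused by quantizing the forward pass.
Lower bounds for this class also hold for every larger class of losses.

\subsection{Outline and contributions}

Section~\ref{sec:index} assigns to each quantization format a number $\tau\in[0,1]$, its \emph{rounding index}, and computes it in several cases.
Section~\ref{sec:main} shows that the soft-query complexity depends, to leading order, only on $\tau$ and $\kappa=L/\mu$.
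It gives an algorithm and a matching lower bound.
Section~\ref{sec:parq} analyzes PARQ.
Table~\ref{tab:regimes} summarizes the result for scalar grids, and all proofs are in the appendix.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Condition number & Hard queries alone & Soft queries, given $d^2$ hard ones\\
\midrule
$\kappa<3+2\sqrt2$ & $O(\log d)$ & $0$\\
$3+2\sqrt2<\kappa<\kappa_2$ & $e^{\Theta(d)}$ & $\sim\ln d/\ln(1/r)$, \ $0<r<(1-\kappa^{-1/2})^2$\\
$\kappa\ge\kappa_2\approx8.51$ & $e^{\Theta(d)}$ & $\sim\ln d/\ln(1/r)$, \ $r=(1-\kappa^{-1/2})^2$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of queries needed to find $w^\star\in\cQ^d$, for a fixed scalar grid and fixed $\kappa$ as $d\to\infty$. The rate $r$ is given in~\eqref{eq:rate}.}
\label{tab:regimes}
\end{table}

The closest earlier observation is due to \citet{bai2019}.
They give two nonsmooth functions of one variable with the same derivatives at $\pm1$ but different best binary weights, so BinaryConnect fails on one of them.
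Error bounds for particular quantized methods appear in \citet{li2017}, \citet{xu2026} and \citet{eamaz2026}.
Exponential hitting times have been shown for gradient descent with stochastic rounding \citep{srgd2026}.
These results do not constrain all algorithms.
Mixed-integer convex optimization has exponential oracle lower bounds \citep{basu2023}, but they persist when fractional queries are allowed, so they do not separate hard from soft queries.

Without quantization, the triple momentum method \citep{vanscoy2018} reduces the squared distance to $w^\star$ at the rate $(1-\kappa^{-1/2})^2$ per query.
\citet{drori2022} proved that this rate is optimal for deterministic methods in high dimension.
Our upper and lower bounds build on these two works.
To our knowledge, the following results are new. All of them concern the class of losses described above.
\begin{itemize}\itemsep 0pt
\item We prove an \emph{exponential separation} between PARQ and every first-order method with a quantized forward pass. It begins exactly at $\kappa=3+2\sqrt2$, whatever the bit-width.
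\item We determine the \emph{trade-off between soft and hard queries}. With $\exp(d^{\beta})$ hard queries, $0<\beta<1$, the optimal number of soft queries is $(1-\beta+o(1))\ln d/\ln(1/r)$ for an explicit~$r$.
\item We obtain \emph{sharp rules for the design of the forward pass}. Learned codebooks shared by large groups do not move the threshold in the limit. To learn binary weights without soft queries, a uniform forward grid needs about $\kappa/8$ levels for large $\kappa$, and the optimal grid needs about $\frac{\pi}{4}\sqrt\kappa$.
\item We show that fixed-grid PARQ, with step sizes proportional to the inverse slope, finds $w^\star$ under \emph{any monotone slope schedule} whose inverse slopes have a large enough sum.
\end{itemize}

\section{The rounding index of a format}
\label{sec:index}

We divide the $d=nb$ weights into $n$ blocks of size $b$.
A \emph{format} is a pair $\cQ\subseteq\cA\subseteq\R^b$, where $\cQ$ is finite with at least two points and $\cA$ is closed.
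The deployed model must lie in $\cQ^n$.
A query is hard if it lies in $\cA^n$ and soft otherwise.
Thus $\cA$ describes what a low-precision forward pass can represent, and ordinary QAT is the case $b=1$, $\cA=\cQ$.
We write $\|\cdot\|$ for the Euclidean norm, and $\Delta$ and $D$ for the smallest and largest distances between distinct points of~$\cQ$.

The \emph{rounding index} of the format is
\begin{equation}\label{eq:index}
\tau=\sup_W\frac{\dist(\E W,\cA)^2}{\Var W},\qquad \Var W=\E\|W-\E W\|^2,
\end{equation}
where $W$ ranges over nonconstant random vectors in $\cQ$.
If $W$ describes our uncertainty about a block of $w^\star$, then $\tau$ measures how far a hard query must stay from our best estimate, relative to that uncertainty.
We always have $\tau\le1$, because $\cQ\subseteq\cA$.

When $b=1$ and $\E W=x$ lies between adjacent levels $q<q'$, the inequality $\E(W-q)(W-q')\ge0$ shows that the least possible variance is $(x-q)(q'-x)$.
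This equals $2\Psi(x)-x^2$, where $\Psi$ is the convex PAR that interpolates $x^2/2$ on $\cQ$.
Its slopes $(q+q')/2$ are those suggested by \citet[Section~4]{jin2025}.

\subsection{Examples}

\begin{proposition}\label{prop:examples}
Let $\cG\subset\R$ consist of $m\ge2$ levels.
\begin{enumerate}[label=(\alph*),nosep]
\item \emph{Fixed grid.} If $\cA=\cQ=\cG$, then $\tau=1$.
\item \emph{Learned levels.} Let $\cQ=\cG^b$ and let $\cA$ consist of all vectors with at most $m$ distinct entries. Then $k/(k+1)\le\tau\le1$, where $k=\lfloor(b-1)/m\rfloor$.
\item \emph{Partial quantization.} Let $\cQ=\cG^b$ and let $\cA$ consist of all vectors with at least $k$ entries in $\cG$, where $1\le k\le b$. Then $\tau=k/b$.
\item \emph{Extra forward levels.} Let $\cQ=\{\pm1\}$ and $|\cA|=m$. Then $\tau\ge\tan^2\frac{\pi}{2m}$, with equality for the extended Chebyshev nodes
\[
\cA=\Bigl\{\cos\tfrac{(2j-1)\pi}{2m}\big/\cos\tfrac{\pi}{2m}\;:\;j=1,\ldots,m\Bigr\}.
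\]
For $m$ equally spaced levels from $-1$ to $1$, we have $\tau=1/(2m-3)$.
\end{enumerate}
\end{proposition}

\subsection{A rounding map}

By duality, the index also controls how much randomized rounding must increase the distance to an unknown quantized point.

\begin{lemma}\label{lem:round}
For every $x\in\R^d$ there is a finitely supported random vector $\round(x)\in\cA^n$ such that
\[
\E\|\round(x)-q\|^2\le(1+\tau)\|x-q\|^2\qquad\text{for all }q\in\cQ^n.
\]
For a scalar grid with $\cA=\cQ$, one may clip each coordinate to the range of $\cQ$, and then send a value $x$ between adjacent levels $q<q'$ to $q'$ with probability
$\frac{(x-q)^2}{(x-q)^2+(q'-x)^2}$ and to $q$ otherwise.
\end{lemma}

This rule is biased toward the nearer level.
Unbiased stochastic rounding satisfies no bound of this form, since its mean squared distance to a nearby level $q$ is linear in $|x-q|$.

\section{The complexity of soft quantization}
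\label{sec:main}

Fix a format and $0<\mu<L$.
Let $\cF_d$ be the set of $\mu$-strongly convex functions on $\R^d$ that have an $L$-Lipschitz gradient and a minimizer $w^\star\in\cQ^n$.
A query at $w$ returns $f(w)$ and $\nabla f(w)$.
Algorithms know $\mu$, $L$ and the format.
They may be randomized and may interleave the two kinds of queries adaptively.
Let $N_d(H)$ be the least $N$ for which some algorithm, using at most $N$ soft and $H$ hard queries, outputs $w^\star$ with probability at least $2/3$ for every $f\in\cF_d$.
Define
\begin{equation}\label{eq:rate}
\alpha=\min\biggl\{\sqrt\kappa,\ \frac{1+\sqrt{1+\bigl(\tau(\kappa-1)^2-4\kappa\bigr)_+}}{2}\biggr\},
\qquad
r=\Bigl(1-\frac1\alpha\Bigr)\Bigl(1-\frac\alpha\kappa\Bigr).
\end{equation}

\begin{theorem}[Soft-query complexity]\label{thm:main}
Fix the format and $\kappa>1$.
Suppose that $H_d/\ln d\to\infty$ and $\ln\ln H_d/\ln d\to\beta\in[0,1)$ as $d=nb\to\infty$. Then
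\[
\lim_{d\to\infty}\frac{N_d(H_d)}{\ln d}=\frac{1-\beta}{\ln(1/r)},
\]
where the right-hand side is $0$ if $r=0$.
\end{theorem}

Polynomial budgets $H_d$ have $\beta=0$.
The rate $r$ increases with $\alpha\in[1,\sqrt\kappa]$, and for $\tau>0$ it has two transitions.
First, $r>0$ exactly when
\begin{equation}\label{eq:k1}
\tau(\kappa-1)^2>4\kappa,\qquad\text{that is,}\qquad
\kappa>\kappa_1:=\frac{(1+\sqrt{1+\tau})^2}{\tau}.
\end{equation}
Second, $r=(1-\kappa^{-1/2})^2$ exactly when $\kappa\ge\kappa_2$, where $\kappa_2$ is the unique root in $(1,\infty)$ of
\[
\tau(\kappa-1)^2=8\kappa-4\sqrt\kappa .
\]
For $\tau=1$ these values are $\kappa_1=3+2\sqrt2\approx5.83$ and $\kappa_2\approx8.51$.
When $\kappa\ge\kappa_2$ and $\beta=0$, the required number of soft queries is asymptotically the \emph{total} number of queries used by the full-precision triple momentum method.

\subsection{An optimal algorithm}

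A query at $w$ gives three gradient steps,
\[
P(w)=w-\frac{\nabla f(w)}{L},\qquad
Y(w)=w-\frac{2\nabla f(w)}{L+\mu},\qquad
Z(w)=w-\frac{\nabla f(w)}{\mu}.
\]
Below the first threshold it is enough to round the middle one.
This part does not need the minimizer to be quantized.

\begin{proposition}[Hard queries only]\label{prop:hard}
Suppose $\tau(\kappa-1)^2<4\kappa$, so that $\zeta=\sqrt{1+\tau}\,\frac{\kappa-1}{\kappa+1}<1$.
Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $w^\star\in\R^d$.
Let $w^0\in\cQ^n$ and $w^{t+1}=\round(Y(w^t))$. Then for every $q\in\cQ^n$,
\[
\bigl(\E\|w^t-q\|^2\bigr)^{1/2}\le\zeta^t\|w^0-q\|+\frac{3\|q-w^\star\|}{1-\zeta}.
\]
In particular, if $f\in\cF_d$, the point of $\cQ^n$ nearest to $w^t$ is $w^\star$ with probability at least $2/3$ after $t=O(\log d)$ steps.
\end{proposition}

Above the threshold, we place $J$ hard steps before each soft step of a momentum method.
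The hard steps are anchored at the current estimate, as in the iteration of \citet{halpern1967}.
Their purpose is to improve the auxiliary point $p$, which makes the next soft step more effective.
Algorithm~\ref{alg:main} uses the constants
\begin{equation}\label{eq:constants}
\Lambda=\frac{(\kappa+1)^2}{4\kappa},\qquad
\omega=\frac1\alpha-\frac\alpha\kappa,\qquad
\xi=\frac{r\alpha^2}{\kappa},\qquad
\gamma=\frac{\omega\Lambda}{\xi+\omega\Lambda}.
\end{equation}
When $\kappa\ge\kappa_2$ we have $\omega=\gamma=0$.
The inner loop then has no effect, and what remains is a form of the triple momentum method.

\begin{algorithm}[t]
\caption{Momentum with anchored hard steps}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{input:} $w^0\in\cQ^n$, number of rounds $N$, inner length $J\ge1$
\STATE \textbf{initialize:} $p=P(w^0)$, \ $x=Y(w^0)$
\FOR{$k=1,\ldots,N$}
\STATE $x^0=x$
\FOR{$i=0,\ldots,J-1$}
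\STATE $y^i=\round(x^i)$, \quad $x^{i+1}=(1-\gamma)x+\gamma Y(y^i)$ \hfill (hard query)
\ENDFOR
\STATE $\bar x=\frac1J\sum_{i<J}x^i$, \quad $\bar p=\frac{1}{r+\omega}\bigl(rp+\frac\omega J\sum_{i<J}P(y^i)\bigr)$
\STATE $w=\bigl((\kappa-2\alpha+1)\bar p+2(\alpha-1)\bar x\bigr)/(\kappa-1)$
\STATE $p=P(w)$, \quad $x=\bigl((\alpha-1)\bar x+Z(w)\bigr)/\alpha$ \hfill (unrestricted query)
\ENDFOR
\STATE \textbf{output:} $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Algorithm~\ref{alg:main} makes $N(J+1)+1$ queries, of which at most $N$ are soft.
For every $f\in\cF_d$, its output satisfies
\[
\E\|x-w^\star\|^2\le\kappa^2\bigl(r+\kappa^2/J\bigr)^N\|w^0-w^\star\|^2 .
\]
\end{theorem}

\subsection{A matching lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\theta<r$. There is a constant $c>0$, depending only on $\kappa$, $\theta$ and the format, with the following property.
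For every $d=nb$ and every algorithm making at most $N$ soft and $H$ hard queries, there is an $f\in\cF_d$ on which the output $\hat w\in\R^d$ satisfies
\[
\|\hat w-w^\star\|^2\ge c\,d\,\theta^N
\]
with probability at least $1-4(N+1)(H+N+1)\exp(-c\,d\,\theta^N)$.
\end{theorem}

The proof divides a random minimizer into $N+1$ groups of geometrically decreasing size.
The loss is a smoothed maximum of two families of functions.
The first is a chain in the manner of \citet{drori2022}, which lets each soft query reveal only one new group.
The second consists of \emph{masks}.
A hard query is necessarily far from the mean of every unrevealed group.
This lifts a mask above all functions that carry new information, and the mask sees those groups of the query only through their lengths.

Taking $N=0$ shows that for $\kappa>\kappa_1$, every method restricted to hard queries has worst-case excess loss $\Omega(\mu d)$ for $e^{\Omega(d)}$ steps.
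This is within a constant factor of the excess loss at an arbitrary point of $\cQ^n$.
Together with Propositions~\ref{prop:examples} and~\ref{prop:hard}, it has the following consequences for methods without soft queries.
\begin{itemize}\itemsep 0pt
\item \emph{Learning the levels does not remove the barrier.}
For each $\kappa>3+2\sqrt2$ there is a block size $b$ for which the exponential bound holds, even if every block chooses $m$ new levels at every step.
It then also holds if the levels are shared by channels or tensors made of whole blocks.
\item \emph{Few weights can stay quantized.}
Suppose that every forward pass quantizes at least $k$ of the $b$ weights in each block, chosen adaptively.
Then $O(\log d)$ steps suffice if $k/b<4\kappa/(\kappa-1)^2$, and $e^{\Omega(d)}$ steps are needed if $k/b>4\kappa/(\kappa-1)^2$.
\item \emph{Chebyshev levels are optimal.}
For binary weights and an $m$-level forward grid containing $\pm1$, the largest possible threshold is $\kappa_1=\cot^2\frac{\pi}{4m}\sim16m^2/\pi^2$.
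Equally spaced levels give only $\kappa_1\sim8m$, so for large $\kappa$ they need about twice as many bits.
\end{itemize}

\section{PARQ: annealing removes the barrier}
\label{sec:parq}

We now show that an existing method already achieves the exponential improvement.
Let $\cQ$ be a fixed scalar grid.
The PARQ map $\phi_\rho$ with slope $\rho\ge1$ \citep{jin2025} acts on each coordinate.
For $u$ between adjacent levels $q<q'$ with midpoint $\bar q$, it is
\[
\phi_\rho(u)=\min\bigl\{q',\max\{q,\ \bar q+\rho(u-\bar q)\}\bigr\},
\]
and outside the range of $\cQ$ it returns the nearest level.
For slopes $1\le\rho_1\le\cdots\le\rho_T<\infty$, consider
\begin{equation}\label{eq:parq}
w^t=\phi_{\rho_t}(u^t),\qquad u^{t+1}=u^t-\frac{1}{L\rho_t}\nabla f(w^t),\qquad t=1,\ldots,T.
\end{equation}
This is PARQ with exact gradients, a particular step size, and no online estimation of the levels.

\begin{theorem}[Exact recovery by PARQ]\label{thm:parq}
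Let $f\in\cF_d$. Then $Q(u^{T+1})=w^\star$ in each of the following cases.
\begin{enumerate}[label=(\alph*),nosep]
\item $\sum_{t=1}^T\rho_t^{-1}>4\kappa\|u^1-w^\star\|^2/\Delta^2$.
\item The latent weights are clipped to the range of $\cQ$ initially and after every step, and
\[
\sum_{t=1}^T\rho_t^{-1}>\frac{2\kappa D}{\Delta}\ln\frac{dD^2}{\Delta^2}+4\kappa+1 .
\]
\end{enumerate}
\end{theorem}

A linear or cosine decay of $\rho_t^{-1}$ from $1$ toward $0$ has a sum of order $T$.
For a fixed grid and a start within its range, PARQ therefore needs $O(\kappa d)$ steps, or $O(\kappa\log d)$ steps with clipping.
When $\kappa>3+2\sqrt2$, replacing $\phi_{\rho_t}$ by its hard limit $Q$ raises the worst-case cost to at least $e^{\Omega(d)}$, regardless of the optimizer.

\section{Conclusion}

For smooth, strongly convex losses with a quantized minimizer, the rounding index and the condition number determine how many soft steps training needs.
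Above the first threshold, the soft phase of PARQ obtains information that no straight-through method can obtain efficiently.
Above the second, polynomially many hard steps save only a vanishing fraction of the soft ones.

These are worst-case statements about methods that see the loss through values and gradients.
They do not cover methods that exploit the structure of the data, and they do not say that STE fails on typical networks.
The hard instances must be nonquadratic, because an affine gradient is determined by $d+1$ queries on a scalar grid.
It remains open whether similar barriers occur for standard statistical losses, and how gradient noise changes the number of soft steps.

\appendix

\section{Proofs for Section~\ref{sec:index}}

\subsection{Proof of Proposition~\ref{prop:examples}}

Part (a) is the case $b=k=1$ of part (c).

\paragraph{Part (c).}
The quantity $\dist(\E W,\cA)^2$ is the sum of the $k$ smallest of the numbers $\dist(\E W_i,\cG)^2$.
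Each of these is at most $\Var W_i$, so $\tau\le k/b$.
Equality holds when every coordinate is uniform on the same two adjacent levels.

\paragraph{Part (b).}
Assume $k\ge1$ and let $2\delta$ be the smallest gap in $\cG$.
Let $W_1$ be uniform on two levels at this distance.
Let the other coordinates be constant, with each level used at least $k$ times.
Then $\Var W=\delta^2$.
Take $y\in\cA$, and let $e_q$ be the distance from $q\in\cG$ to the set of entries of $y$.
If some $e_q\ge\delta$, then $\|y-\E W\|^2\ge k\delta^2\ge\delta^2$.
Otherwise, each of the $m$ disjoint intervals $(q-\delta,q+\delta)$ contains exactly one value taken by $y$, and $y$ takes no other values.
Hence $|y_1-q|=e_q$ for some $q$. Since $|\E W_1-q|\ge\delta$,
\[
\|y-\E W\|^2\ge ke_q^2+(\delta-e_q)^2\ge\frac{k}{k+1}\delta^2 .
\]

\paragraph{Part (d).}
Points of $\cA$ outside $[-1,1]$ do not affect $\tau$, so discard them.
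Fix $\delta\in(0,\pi/4]$ and write each $y\in\cA$ as $\cos\psi/\cos\delta$ with $\psi\in[\delta,\pi-\delta]$.
Both endpoints of this interval occur, since $\pm1\in\cA$.
If $\E W=\cos\varphi$ with $\varphi\in(0,\pi)$, then $\Var W=\sin^2\varphi$, and
\[
|y-\cos\varphi|\le\tan\delta\,\sin\varphi
\iff\cos(\varphi+\delta)\le\cos\psi\le\cos(\varphi-\delta).
\]
For $\varphi\notin[\delta,\pi-\delta]$, one of $y=\pm1$ satisfies this.
For the other $\varphi$, it says that $|\psi-\varphi|\le\delta$.
Thus $\tau\le\tan^2\delta$ if and only if consecutive angles $\psi$ differ by at most $2\delta$.
This requires $2\delta(m-1)\ge\pi-2\delta$, that is, $\delta\ge\pi/(2m)$.
The stated nodes meet the condition with $\delta=\pi/(2m)$.

For equally spaced levels, put $e=1/(m-1)$ and $x=\E W$.
The ratio in~\eqref{eq:index} is at most $e^2/(1-(1-e)^2)$ for $|x|\le1-e$, and it equals $(1-|x|)/(1+|x|)$ for $|x|\ge1-e$.
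Its maximum is therefore $e/(2-e)=1/(2m-3)$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

It suffices to treat one block.
Let $\cA_0$ be the compact set of points of $\cA$ within distance $D$ of $\conv\cQ$.
Let $\mathcal C\subset\R^{\cQ}$ be the convex hull of the vectors
\[
\bigl(\|y-q\|^2-(1+\tau)\|x-q\|^2\bigr)_{q\in\cQ},\qquad y\in\cA_0 .
\]
For any random $W\in\cQ$, a point $y\in\cA$ nearest to $\E W$ lies in $\cA_0$ and satisfies
\[
\E\|y-W\|^2=\Var W+\dist(\E W,\cA)^2\le(1+\tau)\Var W\le(1+\tau)\E\|x-W\|^2 .
\]
So every probability vector has a nonpositive inner product with some point of the compact convex set $\mathcal C$.
By the minimax theorem, $\mathcal C$ contains a vector with no positive entry.
Writing it as a convex combination gives the required distribution.

For the explicit rule, clipping does not increase the distance to any level.
Rescale so that the adjacent levels are $0$ and $1$.
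The probability of rounding up is $\pi_1=x^2/(x^2+(1-x)^2)\le2x^2$.
For a level $-t\le0$, the mean squared distance is $\pi_1(1+2t)+t^2\le2(x+t)^2$.
Levels at or above $1$ are symmetric. \qed

\section{Upper bounds}

\subsection{Preliminaries}

Put $K=\kappa-1$.
In the proofs of the results of Section~\ref{sec:main}, we multiply $f$ by a constant so that $L=K$ and $\mu=K/\kappa$.
A closed proper convex function is $\sigma$-strongly convex if and only if its conjugate has a $(1/\sigma)$-Lipschitz gradient.
Hence $f$ has parameters $(\mu,L)$ if and only if $f^*-\|\cdot\|^2/(2K)$ is convex with a $1$-Lipschitz gradient, where we used $1/\mu-1/K=1$.
Taking conjugates, this holds if and only if
\begin{equation}\label{eq:envelope}
f(w)=\min_p\Bigl\{F(p)+\frac K2\|p-w\|^2\Bigr\}
\end{equation}
for a closed proper $1$-strongly convex function $F$.
The functions $f$ and $F$ have the same minimizer.
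The minimum in~\eqref{eq:envelope} is attained at $p=P(w)$, and $\nabla f(w)=K(w-p)\in\partial F(p)$.

Translate the coordinates so that $w^\star=0$, and put
\[
S(p)=F(p)-F(0)-\tfrac12\|p\|^2 .
\]
This function is convex and nonnegative, and $S(0)=0$.
Direct substitution gives
\begin{equation}\label{eq:identities}
-Z(w)\in\partial S(P(w)),\qquad
P(w)=\frac{Kw+Z(w)}{\kappa},\qquad
Y(w)=\frac{Kw+2Z(w)}{\kappa+1}.
\end{equation}
Thus $S(P(w))\le-\ip{Z(w)}{P(w)}=\bigl(K^2\|w\|^2-\|Kw+2Z(w)\|^2\bigr)/(4\kappa)$.
Since $K^2/(4\kappa)=\Lambda-1$, this says that
\begin{equation}\label{eq:basic}
S(P(w))+\Lambda\|Y(w)\|^2\le(\Lambda-1)\|w\|^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:hard}}

Dropping $S$ from~\eqref{eq:basic} gives the classical bound $\|Y(w)-w^\star\|\le\frac{\kappa-1}{\kappa+1}\|w-w^\star\|$.
Therefore $\|Y(w)-q\|\le\frac{\kappa-1}{\kappa+1}\|w-q\|+2\|q-w^\star\|$.
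Let $e_t=(\E\|w^t-q\|^2)^{1/2}$.
Lemma~\ref{lem:round} and Minkowski's inequality give $e_{t+1}\le\zeta e_t+2\sqrt2\,\|q-w^\star\|$, which proves the bound.
For the last claim, take $q=w^\star$ and apply Markov's inequality to the event $\|w^t-w^\star\|\ge\Delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We keep $w^\star=0$ and use the potential
\[
\Phi=S(p)+\frac{\alpha^2}{\kappa}\|x\|^2 .
\]
From~\eqref{eq:rate} and~\eqref{eq:constants} we have $\omega\ge0$ and
\begin{equation}\label{eq:algebra}
r+\omega=1-\frac{2\alpha-1}{\kappa}\in(0,1),\qquad
\frac{(\alpha-1)^2}{\kappa}+\omega\,\frac{\alpha(\alpha-1)}{\kappa}=\xi .
\end{equation}
Consider one round that starts at $(p,x)$ and ends at $(p^+,x^+)$ with potential $\Phi^+$.
Expectations are conditional on $(p,x)$.

\paragraph{The soft step.}
Let $z=Z(w)$. By~\eqref{eq:identities} and the choice of $w$,
\[
p^+=(r+\omega)\bar p+\frac{2(\alpha-1)\bar x+z}{\kappa}.
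\]
Since $-z\in\partial S(p^+)$, and $S((r+\omega)\bar p)\le(r+\omega)S(\bar p)$ by convexity,
\[
S(p^+)\le(r+\omega)S(\bar p)-\frac{2(\alpha-1)\ip{z}{\bar x}+\|z\|^2}{\kappa}.
\]
Adding $\frac{\alpha^2}{\kappa}\|x^+\|^2=\frac1\kappa\|(\alpha-1)\bar x+z\|^2$ cancels the terms in $z$.
Applying convexity to $\bar p$ and $\bar x$ then gives
\begin{equation}\label{eq:soft}
\Phi^+\le rS(p)+\frac1J\sum_{i<J}\Bigl(\omega S(P(y^i))+\frac{(\alpha-1)^2}{\kappa}\|x^i\|^2\Bigr).
\end{equation}

\paragraph{The hard steps.}
By~\eqref{eq:basic} and Lemma~\ref{lem:round},
\[
\E\bigl[S(P(y^i))+\Lambda\|Y(y^i)\|^2\bigr]\le\Bigl(\Lambda-1+\frac{\tau K^2}{4\kappa}\Bigr)\E\|x^i\|^2 .
\]
By~\eqref{eq:rate}, either $\omega=0$ or $\tau K^2/(4\kappa)-1\le\alpha(\alpha-1)/\kappa$.
In both cases, multiplying by $\omega$ and using~\eqref{eq:algebra} bounds the expectation of the $i$th summand in~\eqref{eq:soft} by
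\[
(\xi+\omega\Lambda)\E\|x^i\|^2-\omega\Lambda\,\E\|Y(y^i)\|^2
\le\xi\|x\|^2+(\xi+\omega\Lambda)\bigl(\E\|x^i\|^2-\E\|x^{i+1}\|^2\bigr).
\]
The last step applies convexity of $\|\cdot\|^2$ to the definition of $x^{i+1}$.
The differences telescope, and $rS(p)+\xi\|x\|^2=r\Phi$.
Moreover, $\xi+\omega\Lambda\le(r+\omega)\Lambda\le\kappa$ and $\|x\|^2\le\kappa\Phi$. Hence
\[
\E\Phi^+\le r\Phi+\frac{\xi+\omega\Lambda}{J}\|x\|^2\le\Bigl(r+\frac{\kappa^2}{J}\Bigr)\Phi .
\]
Initially $\Phi\le\kappa\|w^0\|^2$, by~\eqref{eq:basic} and $\alpha^2/\kappa\le1\le\Lambda$.
Using $\|x\|^2\le\kappa\Phi$ after the last round completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:parq}}

We use the usual potential of dual averaging \citep{nesterov2009}, here with a slope that changes over time:
\[
V_\rho(u)=\sum_{i=1}^d\int_{w_i^\star}^{u_i}\bigl(\phi_\rho(s)-w_i^\star\bigr)\,ds .
\]
It is convex and nonnegative, and its gradient $\phi_\rho(u)-w^\star$ is $\rho$-Lipschitz.
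Its $i$th term is at least $(\phi_\rho(u_i)-w_i^\star)^2/(2\rho)$, with equality when $|\phi_\rho(u_i)-w_i^\star|<\Delta$.

Because $w_i^\star$ is a level, $V_\rho(u)$ is nonincreasing in $\rho$.
To see this, suppose $u_i\ge w_i^\star$; the other case is symmetric.
The integral of $\phi_\rho$ over a whole cell $[q,q']$ does not depend on $\rho$.
Raising $\rho$ lowers $\phi_\rho$ on the left half of the cell and raises it on the right half, so it cannot increase the integral over an initial part of the cell.
In particular, $V_\rho(u)\le V_1(u)\le\frac12\|u-w^\star\|^2$.

Let $g=\nabla f(w^t)$. We have $\ip{g}{w^t-w^\star}\ge\max\{\|g\|^2/L,\ \mu\|w^t-w^\star\|^2\}$, so
\begin{equation}\label{eq:descent}
V_{\rho_t}(u^{t+1})
\le V_{\rho_t}(u^t)-\frac{\ip{g}{w^t-w^\star}}{L\rho_t}+\frac{\|g\|^2}{2L^2\rho_t}
\le V_{\rho_t}(u^t)-\frac{\|w^t-w^\star\|^2}{2\kappa\rho_t}.
\end{equation}
Clipping moves each $u_i$ toward $w^\star_i$, so it preserves this inequality.

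Call step $t$ \emph{good} if $\|w^t-w^\star\|<\Delta/2$.
In that case $V_{\rho_t}(u^{t+1})\le V_{\rho_t}(u^t)<\Delta^2/(8\rho_t)$, and hence $\|\phi_{\rho_t}(u^{t+1})-w^\star\|<\Delta/2$.
The map $\phi_\rho$ is monotone and fixes the midpoints of the cells, so $Q(u^{t+1})=w^\star$.
Raising the slope moves each coordinate of $\phi_\rho(u^{t+1})$ toward that of $Q(u^{t+1})$, so the next step is also good.
It is therefore enough to find one good step.

If no step is good, the potential falls by at least $\Delta^2/(8\kappa\rho_t)$ at each step $t$.
This contradicts the condition in (a).
In case (b), a coordinate with $|w_i^t-w_i^\star|\ge\Delta$ contributes at most $D|w_i^t-w_i^\star|$ to the potential.
Hence $V_{\rho_t}(u^t)\le(D/\Delta)\|w^t-w^\star\|^2$, and~\eqref{eq:descent} multiplies the potential by at most $1-\Delta/(2\kappa D\rho_t)$.
The potential starts at no more than $dD^2/2$.
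It is thus at most $\Delta^2/2$ when the partial sum of $\rho_t^{-1}$ first reaches $(2\kappa D/\Delta)\ln(dD^2/\Delta^2)$.
The remaining sum exceeds $4\kappa$, which gives the same contradiction. \qed

\section{Lower bound and proof of the main theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

Smoothing a maximum of affine functions is a standard source of oracle lower bounds \citep{guzman2015}.
So is the use of nearly orthogonal random directions against randomized algorithms \citep{woodworth2016}.
The new ingredients are the masks $M_k$ and the norms $\nu_k$ below.

\paragraph{Parameters.}
Since $r>0$, we have $\alpha>1$ and $\tau K^2/(4\kappa)\ge1+\alpha(\alpha-1)/\kappa=\alpha(1-r)$.
Choose $a\in(1,\alpha)$ close enough to $\alpha$ that $a(1-\theta)>1+a(a-1)/\kappa$.
Choose a random $W\in\cQ$ whose ratio $\tau'$ in~\eqref{eq:index} satisfies $\tau'K^2/(4\kappa)>1+a(a-1)/\kappa$.
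Put $\sigma^2=\Var W$ and $R=K\sqrt{\tau'}/(2\kappa)$, so that $\kappa R^2=\tau'K^2/(4\kappa)$.
We can then choose $B$ with
\[
\frac{a(a-1)}{\kappa}<B<\min\{a(1-\theta),\ \kappa R^2\}-1 .
\]
Fix $0<\varepsilon\le\min\{R,1/4\}$ so small that, with $B'=B+a\varepsilon R$,
\begin{gather}
1+\varepsilon+B\le a(1-\varepsilon)(1-\theta),\qquad
1+\varepsilon+B'\le\kappa R(R-\varepsilon),\label{eq:par1}\\
(a-1)\Bigl(\frac{a(1+3\varepsilon)}{\kappa}+\varepsilon R\Bigr)+\frac{a\varepsilon R}{1-\theta}\le B.\label{eq:par2}
\end{gather}
None of these choices depends on $d$, $N$ or $H$.

\paragraph{The random minimizer.}
Translate the format so that $\E W=0$, and let the blocks of $w^\star$ be independent copies of $W$.
Set $n_1=n$, $n_{k+1}=\lfloor\theta n_k\rfloor$ for $k\le N$, and $n_{N+2}=0$.
Divide the blocks into $N+1$ groups, with $n_k-n_{k+1}$ blocks in group $k$.
In this proof, $p_k$ denotes the restriction of a vector $p$ to group $k$.
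Write
\[
v_k=w^\star_k,\qquad s_k=\E\|v_k\|^2=\sigma^2(n_k-n_{k+1}),\qquad T_k=\sum_{i\ge k}s_i=\sigma^2n_k .
\]
We may assume $n\theta^N\ge2/(1-\theta)$, since otherwise the claimed probability is nonpositive for small $c$.
Because $n_{N+1}\ge n\theta^N-1/(1-\theta)$, we get
\begin{equation}\label{eq:sizes}
s_k\ge(1-\theta)T_k\ge\tfrac12(1-\theta)\sigma^2n\theta^N,\qquad 1\le k\le N+1 .
\end{equation}
By the definition of $\tau'$, every hard query $w$ satisfies
\begin{equation}\label{eq:far}
\|w_k\|^2\ge\tau's_k,\qquad 1\le k\le N+1 .
\end{equation}

\paragraph{The loss.}
Say that a vector $z$ \emph{misses} $v_k$ if $|\ip{z}{v_k}|\le\varepsilon\sqrt{s_k}\,\|z\|$.
On group $k$, define the norm
\[
\nu_k(z)=\max\bigl\{\ip{y}{z}:\ \|y\|\le1,\ |\ip{y}{v_k}|\le\varepsilon\sqrt{s_k}\bigr\}.
\]
Then $\nu_k(z)\le\|z\|$, with equality if $z$ misses $v_k$, whereas $\nu_k(v_k)\le\varepsilon\sqrt{s_k}$.
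Let $\ell_k(p)=-\sum_{i<k}\ip{v_i}{p_i}$, and define the chain pieces and masks
\begin{align*}
C_k(p)&=\ell_k(p)-a\ip{v_k}{p_k}+BT_k, &&1\le k\le N+1,\\
M_k(p)&=\ell_k(p)+B'T_k-\kappa R\sum_{i\ge k}\sqrt{s_i}\,\bigl(R\sqrt{s_i}-\nu_i(p_i)\bigr), &&1\le k\le N+2 .
\end{align*}
Note that $M_{N+2}(p)=-\ip{w^\star}{p}$.
Let $h(p)$ be the maximum of all these convex functions if $\nu_i(p_i)\le R\sqrt{s_i}$ for every $i$, and let $h(p)=+\infty$ otherwise.
Define $f$ by~\eqref{eq:envelope} with $F=h+\frac12\|\cdot\|^2$.
Then $f$ has the required smoothness and strong convexity on all of $\R^d$.
Let $\mathcal E$ be the event that $\bigl|\|v_k\|^2-s_k\bigr|\le\varepsilon s_k$ for all $k$.

\begin{lemma}\label{lem:minimizer}
On $\mathcal E$, the minimizer of $f$ is $w^\star$, so $f\in\cF_d$.
\end{lemma}

\begin{proof}
The point $w^\star$ satisfies the constraints because $\varepsilon\le R$.
By~\eqref{eq:par1} and~\eqref{eq:sizes},
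\begin{align*}
C_k(w^\star)-M_{N+2}(w^\star)&=\sum_{i\ge k}\|v_i\|^2-a\|v_k\|^2+BT_k
\le\bigl(1+\varepsilon+B-a(1-\varepsilon)(1-\theta)\bigr)T_k\le0,\\
M_k(w^\star)-M_{N+2}(w^\star)&\le\bigl(1+\varepsilon+B'-\kappa R(R-\varepsilon)\bigr)T_k\le0 .
\end{align*}
Thus $F(p)\ge\frac12\|p\|^2-\ip{w^\star}{p}$ for all $p$, with equality at $w^\star$.
So $w^\star$ minimizes $F$, and hence $f$.
\end{proof}

\paragraph{What a query reveals.}
For $0\le j\le N$, define $h^j$ like $h$, with two changes.
Keep only the pieces $C_1,\ldots,C_j$ and $M_1,\ldots,M_{j+1}$.
For every $i>j$, replace $\nu_i$ by the Euclidean norm, both in these pieces and in the constraints.
Let $f^j$ be the resulting loss.
It depends on $w^\star$ only through $v_1,\ldots,v_j$.

\begin{lemma}\label{lem:local}
Suppose that $\mathcal E$ holds and that $w_i$ misses $v_i$ for every $i>j$.
Suppose also that either (i) $w$ is hard, or (ii) $j\ge1$ and $w_j$ misses $v_j$.
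Then $f(w)=f^j(w)$ and $\nabla f(w)=\nabla f^j(w)$.
\end{lemma}

\begin{proof}
Put $u=Kw/\kappa$.
Up to a term depending only on $w$, the sum $\frac12\|p\|^2+\frac K2\|p-w\|^2$ equals $\frac\kappa2\|p-u\|^2$.
Let $p$ be the unique minimizer of $h^j(\cdot)+\frac\kappa2\|\cdot-u\|^2$.
We will show that $h(p)=h^j(p)$ and that $p$ also minimizes $h(\cdot)+\frac\kappa2\|\cdot-u\|^2$.
This suffices, because both gradients are then $K(w-p)$.

Let $\Pi$ be the orthogonal projection that fixes groups $1,\ldots,j$ and projects each group $i>j$ onto the span of $u_i$.
The function $h^j$ depends on such a group only through its length, and is nondecreasing in that length.
Since $\Pi u=u$, uniqueness gives $\Pi p=p$.
Hence $p_i$ misses $v_i$ for $i>j$, and
\begin{equation}\label{eq:tail}
\nu_i(p_i)=\|p_i\|\le R\sqrt{s_i},\qquad|\ip{v_i}{p_i}|\le\varepsilon Rs_i\qquad(i>j).
\end{equation}
Put $\Theta=\ell_{j+1}(p)+B'T_{j+1}$.

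\smallskip\noindent\emph{Step 1: $h^j(p)\ge\Theta$ in case (i).}
By~\eqref{eq:far}, $\|u_i\|\ge2R\sqrt{s_i}$.
Suppose that $\|p_i\|<R\sqrt{s_i}$ for some $i>j$.
Then $\|u_i-p_i\|>R\sqrt{s_i}$.
Moving $p_i$ a small distance $t$ toward $u_i$ preserves feasibility and raises $h^j$ by at most $\kappa R\sqrt{s_i}\,t$.
It lowers the quadratic term by $\kappa\|u_i-p_i\|t-\kappa t^2/2$, which contradicts optimality.
So $\|p_i\|=R\sqrt{s_i}$ for all $i>j$, and the retained mask $M_{j+1}$ takes the value $\Theta$ at $p$.

\smallskip\noindent\emph{Step 2: $h^j(p)\ge\Theta$ in case (ii).}
The constraints hold strictly at the origin.
The optimality condition therefore expresses $\kappa(u-p)$ as a convex combination of subgradients of the retained pieces, plus nonnegative multiples of subgradients of the constraint functions.
On group $j$ it reads
\[
\kappa(u_j-p_j)\in-a_0v_j+t\,\partial\nu_j(p_j)\qquad\text{for some }a_0\in[0,a],\ t\ge0 .
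\]
Equivalently, $p_j=\prox_{t\nu_j/\kappa}(u_j+a_0v_j/\kappa)$.
Let $z=\prox_{t\nu_j/\kappa}(u_j)$.
If $u_j=0$, then $z=0$.
Otherwise $u_j/\|u_j\|$ belongs to the set defining $\nu_j$, and the optimality condition for $z$ is satisfied by $z=(\|u_j\|-t/\kappa)_+\,u_j/\|u_j\|$.
In both cases $z$ misses $v_j$.
Proximal maps are nonexpansive, so $\|p_j-z\|\le a\|v_j\|/\kappa$ and
\[
\|z\|=\nu_j(z)\le\nu_j(p_j)+\|p_j-z\|\le R\sqrt{s_j}+a\|v_j\|/\kappa .
\]
On $\mathcal E$, it follows that
\[
\ip{v_j}{p_j}\le\frac{a\|v_j\|^2}{\kappa}+\varepsilon\sqrt{s_j}\,\|z\|
\le\Bigl(\frac{a(1+3\varepsilon)}{\kappa}+\varepsilon R\Bigr)s_j .
\]
Using~\eqref{eq:par2} and $T_{j+1}\le s_j/(1-\theta)$, we conclude that
\[
C_j(p)-\Theta=Bs_j-(a-1)\ip{v_j}{p_j}-a\varepsilon RT_{j+1}\ge0 .
\]

\smallskip\noindent\emph{Step 3: $h(p)=h^j(p)$.}
By~\eqref{eq:tail}, $p$ satisfies the constraints of $h$, and replacing the norms does not change the retained pieces at $p$.
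Also by~\eqref{eq:tail}, each omitted piece $C_k$ or $M_k$ has value at most
\[
\ell_{j+1}(p)+\varepsilon R\,(T_{j+1}-T_k)+B'T_k\le\Theta,
\]
where we used $B+a\varepsilon R=B'$ and $\varepsilon R\le B'$.
Steps 1 and 2 now give $h(p)=h^j(p)$.

\smallskip\noindent\emph{Step 4: $p$ is optimal for $h$.}
For any $p'$ and $i>j$, we have $\|(\Pi p')_i\|\le\nu_i(p_i')$, because $u_i$ misses $v_i$.
Hence $h(p')\ge h^j(\Pi p')$, and
\[
h(p')+\tfrac\kappa2\|p'-u\|^2\ge h^j(\Pi p')+\tfrac\kappa2\|\Pi p'-u\|^2
\ge h^j(p)+\tfrac\kappa2\|p-u\|^2=h(p)+\tfrac\kappa2\|p-u\|^2 .\qedhere
\]
\end{proof}

\paragraph{Simulation.}
We may assume that the algorithm is defined, and respects its budgets, on every sequence of answers.
Consider a simulated run in which each query is answered using $f^j$, where $j$ is the number of soft queries so far, including the current one.

Fix a group $i$.
List all queries of the simulated run up to and including the $i$th soft query.
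If there are fewer than $i$ soft queries, list all queries and the output.
This list has at most $H+N+1$ vectors.
It is determined by the random seed and $v_1,\ldots,v_{i-1}$, so it is independent of $v_i$.
The blocks of $v_i$ are independent, have mean zero, and lie in a set of diameter $D$.
By Hoeffding's inequality, a fixed vector fails to miss $v_i$ with probability at most $2\exp(-2\varepsilon^2s_i/D^2)$.
The squared lengths of the blocks lie in $[0,D^2]$.
By Chernoff's inequality, group $i$ violates $\mathcal E$ with probability at most $2\exp(-\varepsilon^2s_i/(3D^2))$.

Therefore, except with probability
\[
\delta_0=4(N+1)(H+N+1)\exp\bigl(-\varepsilon^2\min_is_i/(3D^2)\bigr),
\]
the event $\mathcal E$ holds and, for every $i$, group $i$ of each vector on the $i$th list misses $v_i$.
A hard query made after $j$ soft queries then satisfies case (i) of Lemma~\ref{lem:local}, and the $j$th soft query satisfies case (ii).
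By induction on the queries, the simulated run is the true run on $f$.
Its output misses $v_{N+1}$ on the last group, so
\[
\|\hat w-w^\star\|^2\ge\|\hat w_{N+1}\|^2-2\varepsilon\sqrt{s_{N+1}}\,\|\hat w_{N+1}\|+\|v_{N+1}\|^2
\ge(1-\varepsilon-\varepsilon^2)s_{N+1}\ge\tfrac12s_{N+1}.
\]
If $\delta_0<1$, averaging gives a fixed $w^\star$ satisfying $\mathcal E$ for which this holds with probability at least $1-\delta_0$ over the seed.
The corresponding loss lies in $\cF_d$ by Lemma~\ref{lem:minimizer}.
The theorem now follows from~\eqref{eq:sizes} and $n=d/b$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Lower bound.}
Assume $r>0$.
Fix $\theta\in(0,r)$ and $\beta'\in(\beta,1)$, and let $N=\lfloor(1-\beta')\ln d/\ln(1/\theta)\rfloor$.
Then $d\theta^N\ge d^{\beta'}$, while $\ln H_d=d^{\beta+o(1)}$.
By Theorem~\ref{thm:lower}, the worst-case success probability of algorithms with these budgets tends to zero.
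So $N_d(H_d)>N$ for large $d$.
Now let $\theta\uparrow r$ and $\beta'\downarrow\beta$.

\paragraph{Upper bound.}
Fix $\theta\in(r,1)$ and a constant $J$ with $r+\kappa^2/J\le\theta$.
By Theorem~\ref{thm:upper}, $O(N)$ queries, at most $N$ of them soft, give a point $x$ with $\E\|x-w^\star\|^2\le\kappa^2D^2d\,\theta^N$.
Let $q$ be a point of $\cQ^n$ nearest to $x$.

If $\beta=0$, take $N=\ln d/\ln(1/\theta)+O(1)$ so that the bound is at most $\Delta^2/12$.
By Markov's inequality, $q=w^\star$ with probability at least $2/3$.
The number of hard queries is $O(\ln d)=o(H_d)$.

If $\beta>0$, fix $\beta'\in(0,\beta)$ and take $N=(1-\beta')\ln d/\ln(1/\theta)+O(1)$ so that the bound is at most $d^{\beta'}$.
With probability at least $2/3$, the point $q$ differs from $w^\star$ in at most $k=\lceil12d^{\beta'}/\Delta^2\rceil$ blocks.
Query all points of $\cQ^n$ that differ from $q$ in at most $k$ blocks, and return one with the least loss.
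There are at most $(n|\cQ|)^k=\exp(O(d^{\beta'}\ln d))=o(H_d)$ such points.

Letting $\theta\downarrow r$, and $\beta'\uparrow\beta$ in the second case, completes the proof. \qed

\end{document}
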